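# SHARP BOUNDS ON THE SLOWDOWN OF GMRES BY LOW-RANK TUNING AND SUBSPACE RECYCLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a low-rank modification, such as a tuned preconditioner or a recycled subspace, can slow down unrestarted GMRES in exact arithmetic. Suppose that GMRES, applied to a matrix with condition number $\kappa$, reduces every residual by a factor $\epsilon\le 1/(48d)$ within $d$ steps. We show that after any nonsingular modification of rank $k\ge1$ and relative size at most $1/\epsilon$, the same reduction takes $O(kd+kd^2\log(5\kappa)/\log(1/\epsilon))$ steps. Nothing is assumed about eigenvalues, eigenvectors, the field of values, or the order of the matrix. If the original matrix is normal, then $O(kd\log 2d)$ steps suffice, whatever the value of $\kappa$. Both bounds are attained up to absolute constants, the first for $d\ge17$ and $\kappa\ge4$, and the second for $d\ge2$ and $\epsilon\le1/(2kd)$. In particular, tuning with one vector, or recycling one vector, can square the iteration count up to logarithmic factors. If the field of values of the original matrix excludes the origin, the classical convergence rate essentially survives, after an explicit delay.

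**Key words.** GMRES, tuning, subspace recycling, low-rank perturbation, latency, harmonic measure

**AMS subject classifications.** 65F10, 65F08, 65F15, 30C85

## 1. Introduction.

Inexact eigenvalue algorithms with spectral transformation spend most of their time in the iterative solution of linear systems. Two common ways of reducing this cost change the preconditioned matrix by a term of low rank. A tuned preconditioner is made to agree with the system matrix on a few vectors [10], and a solver with subspace recycling projects out a few vectors saved from earlier solves [6, 18]. Both aim to shorten the initial period of slow convergence, or latency, of GMRES.

Xue and Elman [26] studied both devices for the inexact implicitly restarted Arnoldi method, and they found that tuning can work in either direction. The tuning of [10] lowered the total inner iteration count of their first test problem from 2391 to 1628. For one of their flow problems it raised the count from 13999 to 15738. They relate these outcomes to eigenvalue clustering, and their own two-phase algorithm solves its correction equation without tuning. Eigenvalues, however, do not determine the behavior of GMRES for nonnormal matrices [12]. This leaves a basic question: if GMRES needs $d$ steps before a modification of rank $k$, how many can it need afterwards?

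Partial answers are known. A perturbation of rank $k$ multiplies the degree of the minimal polynomial by at most $k+1$, which suggests the answer $(k+1)d$. In infinite dimensions the optimal asymptotic rate is unchanged by compact perturbations [17], but this says nothing about latency. Quantitative bounds exist for compact, low-rank, and small perturbations of the identity [5, 15, 16], for clusters with known outliers [4], and for perturbations that are small relative to a pseudospectrum [22]. Low-rank perturbations of normal matrices are studied in [14]. The bounds for tuning in [9] use an eigendecomposition of the tuned matrix. Breakdown of deflated GMRES is characterized in [11], and convergence bounds for deflated positive definite problems are given in [23]. We know of no earlier bound for general matrices in terms of the original iteration count.

In this paper, we show that $(k+1)d$ is not the answer, even for Hermitian positive definite matrices, and we find the correct order. Let $d$ steps suffice for the tolerance $\epsilon\le1/(48d)$ and every right-hand side, and put $L=\log(1/\epsilon)$. For nonsingular modifications of rank $k\ge1$ and relative size at most $1/\epsilon$, the new count is at most a constant times

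$$kd\Bigl(1+\frac{d\log 5\kappa}{L}\Bigr)\quad\text{for arbitrary matrices},\qquad kd\log 2d\quad\text{for normal matrices}. \tag{1.1}$$

In the second case the modified matrix need not be normal. Both orders are attained in the parameter ranges given in section 4. The first is attained by the tuning formula of [10] and by the recycling of an almost invariant subspace.

The upper bounds start from an estimate of the residual by a geometric mean of resolvent norms of the *unmodified* matrix. The use of a perturbation determinant to cancel new poles is classical, and such ideas were applied to Krylov methods in [15]. Two further steps make the estimate sharp. We show that convergence of GMRES confines a pseudospectrum to a lemniscate. We then prove a harmonic measure inequality for lemniscates that does not depend on the location of their zeros.

Section 2 puts tuning and recycling into a common form and lists the classical results we need. Section 3 contains the upper bounds, including one based on the field of values. The matching examples are constructed in section 4, and section 5 draws some conclusions.

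## 2. Review: GMRES, tuning, and recycling.

Matrices are complex, norms are Euclidean, and $c,C$ denote positive absolute constants. Let $\mathcal P_n$ be the set of polynomials of degree at most $n$ with $p(0)=1$. The worst-case and ideal GMRES residuals [13] of a nonsingular matrix $M$ are

$$\phi_n(M)=\max_{\|b\|=1}\min_{p\in\mathcal P_n}\|p(M)b\|,\qquad \psi_n(M)=\min_{p\in\mathcal P_n}\|p(M)\| .$$

Clearly $\phi_n\le\psi_n$. The inequality can be strict [8], with an arbitrarily large ratio [24]. Our hypotheses will concern $\phi_n$ and our upper bounds will hold for $\psi_n$. The iteration count is

$$N(M,\epsilon)=\min\{n:\phi_n(M)\le\epsilon\}.$$

We write $\Sigma_\eta(M)=\{z:\sigma_{\min}(M-zI)\le\eta\}$, so that $\Sigma_0(M)$ is the spectrum, and

$$\kappa(M)=\|M\|\,\|M^{-1}\|,\qquad \chi(M)=\sup_{z\notin\Sigma_0(M)}\operatorname{dist}(z,\Sigma_0(M))\,\|(M-zI)^{-1}\| .$$

The number $\chi(M)$ equals $1$ for normal matrices and is at most the condition number of any eigenvector matrix.

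**DEFINITION 2.1.** *Let $\tilde M$ be a nonsingular operator on a subspace $\mathcal S$ of the space on which $M$ acts. Let $J$ equal $\tilde M^{-1}$ on $\mathcal S$ and zero on $\mathcal S^\perp$. We call $\tilde M$ a rank-$k$ modification of $M$ if $F=JM-I$ has rank at most $k$. Its relative size is $\|F\|$, and we put*

$$D=\prod_{j=1}^k\max\{1,\sigma_j(F)\}.$$

Every nonsingular $\tilde M$ with $\operatorname{rank}(\tilde M-M)\le k$ qualifies, with $\mathcal S$ the whole space. If $\|F\|\le1/\epsilon$, then $\log D\le k\log(1/\epsilon)$.

For tuning, let $A$ be the system matrix, $P$ a preconditioner, and $X$ a matrix with $k$ orthonormal columns. The tuned preconditioner of [10, 26] is

$$\mathbb P=P+(A-P)XX^*. \tag{2.1}$$

If it is nonsingular, then $\tilde M=A\mathbb P^{-1}$ is a rank-$k$ modification of $M=AP^{-1}$, with $F=\mathbb PP^{-1}-I$.

For recycling, let the $k$ columns of $U$ span the recycled subspace, normalized so that $W=MU$ has orthonormal columns. With this subspace held fixed, the solvers of [6, 18] produce the GMRES residuals of

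$$\tilde M=(I-WW^*)M\quad\text{on }\mathcal S=\operatorname{range}(W)^\perp . \tag{2.2}$$

Assume that $W^*U$ is nonsingular, and put $J=(I-U(W^*U)^{-1}W^*)M^{-1}$. Then $JW=0$, $W^*J=0$, and $J\tilde Mx=x$ for $x\in\mathcal S$. Hence (2.2) is a rank-$k$ modification with $F=-U(W^*U)^{-1}W^*$. Here $D=\prod_j\sec\vartheta_j$, where the $\vartheta_j$ are the principal angles between the ranges of $U$ and $MU$.

We call a domain $\Omega$ of the Riemann sphere *admissible* if it contains $0$ and $\infty$ and its complement is a nonempty finite union of nondegenerate continua. We denote its Green function by $g_\Omega$ and its harmonic measure at $0$ by $\omega$. Their basic properties can be found in [20]. We also use three classical results.

**PROPOSITION 2.2.**

(i) (Rivlin and Shapiro [21].) *Every compact $K\subset\mathbb C$ has a subset of at most $2n+1$ points on which $\min_{p\in\mathcal P_n}\max|p|$ has the same value as on $K$.*

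(ii) (Ball [1].) *For unit vectors $y_1,\dots,y_m$ in a complex Hilbert space there is a unit vector $b$ with $|y_j^*b|\ge m^{-1/2}$ for all $j$.*

(iii) (Pommerenke [19].) *If $\Gamma$ is a nondegenerate continuum and $\deg p\le d$, then*

$$\max_\Gamma|p'|\le\frac{e\,d^2}{2\operatorname{cap}\Gamma}\max_\Gamma|p|\le\frac{6d^2}{\operatorname{diam}\Gamma}\max_\Gamma|p| .$$

## 3. Upper bounds for the modified iteration.

Throughout this section, $\tilde M$ is a rank-$k$ modification of $M$ with $k\ge0$, and

$$\xi(z)=\log\bigl(1+|z|\,\|(M-zI)^{-1}\|\bigr).$$

**3.1. A bound in terms of the unmodified resolvent.** In the following lemma the eigenvalues of $\tilde M$ may lie anywhere, including inside $\Omega$.

**LEMMA 3.1.** *Let $\Omega$ be admissible, and let its closure contain no eigenvalue of $M$. Then for all $n$,*

$$\log\psi_n(\tilde M)\le\log D+(k+1)\int_{\partial\Omega}\xi\,d\omega-(n+1)\,g_\Omega(0,\infty). \tag{3.1}$$

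*Proof.* We may assume that $\psi=\psi_n(\tilde M)>0$. This number is the distance from $I$ to the span of $\tilde M,\dots,\tilde M^n$. By the Hahn–Banach theorem, there is a linear functional $\ell$ of norm one on the operators on $\mathcal S$ with $\ell(I)=\psi$ and $\ell(\tilde M^j)=0$ for $1\le j\le n$. The rational function

$$h(z)=\ell\bigl((I-z\tilde M^{-1})^{-1}\bigr)$$

has $h(0)=\psi$. For large $z$ it equals $-\sum_{j\ge1}\ell(\tilde M^j)z^{-j}$, so it vanishes to order at least $n+1$ at infinity.

Let $E(z)=zF(M-zI)^{-1}$ and $\Delta(z)=\det(I-E(z))$. Both are holomorphic on $\overline\Omega$, including at infinity. Since $J=(I+F)M^{-1}$, we have $I-zJ=(I-E(z))(I-zM^{-1})$, and therefore

$$\Delta(z)(I-zJ)^{-1}=\bigl(I+z(M-zI)^{-1}\bigr)\operatorname{adj}(I-E(z)). \tag{3.2}$$

The norm of an adjugate is the product of all singular values but the smallest, and $\sigma_j(I-E)\le1+\sigma_j(E)$. Hence

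$$\|\operatorname{adj}(I-E(z))\|\le\prod_{j=1}^k\bigl(1+\sigma_j(F)\,|z|\,\|(M-zI)^{-1}\|\bigr)\le De^{k\xi(z)} .$$

The restriction of $(I-zJ)^{-1}$ to $\mathcal S$ is $(I-z\tilde M^{-1})^{-1}$. By (3.2), the function $f=\Delta h$ is thus holomorphic on $\overline\Omega$ and satisfies $|f|\le De^{(k+1)\xi}$. Moreover, $f(0)=\psi$, and $f$ vanishes to order at least $n+1$ at infinity. It follows that $\log|f|+(n+1)g_\Omega(\cdot,\infty)$ is subharmonic in $\Omega$. Bounding its value at $0$ by its boundary mean gives (3.1). ∎

**3.2. Arbitrary matrices.** To apply Lemma 3.1, we must construct a domain from the sole knowledge that GMRES converges. The difficulty is that the GMRES polynomial changes with the right-hand side.

**LEMMA 3.2.** *Let $\|M\|=1$, $\kappa=\kappa(M)$, and $0\le\eta\le1$. Then*

$$\min_{p\in\mathcal P_n}\ \max_{\Sigma_\eta(M)}|p|\le\sqrt{2n+1}\,\bigl(\phi_n(M)+\eta(5\kappa)^n\bigr).$$

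*Proof.* By Proposition 2.2(i), it suffices to treat $m\le2n+1$ points $z_j\in\Sigma_\eta(M)$. They satisfy $|z_j|\le2$, and there are unit vectors $y_j$ with $\|y_j^*(M-z_jI)\|\le\eta$. Choose $b$ by Proposition 2.2(ii), and choose $q\in\mathcal P_n$ with $\|q(M)b\|\le\phi_n(M)$.

If $0<|\zeta|\le1/(2\kappa)$, then $\sigma_{\min}(I-M/\zeta)\ge1$. Deleting such a zero $\zeta$ from $q$ does not increase $\|q(M)b\|$. We may therefore assume that the coefficients $q_l$ of $q$ are bounded in modulus by those of $(1+2\kappa z)^n$. Then $q(M)-q(z_j)I=(M-z_jI)Q_j$, where

$$\|Q_j\|=\Bigl\|\sum_l q_l\sum_{i<l}z_j^iM^{l-1-i}\Bigr\|\le\sum_l|q_l|2^l\le(5\kappa)^n .$$

Multiplying by $y_j^*$ on the left and by $b$ on the right gives $|q(z_j)|\,|y_j^*b|\le\phi_n(M)+\eta(5\kappa)^n$ for every $j$. ∎

**THEOREM 3.3.** *Suppose that $\phi_d(M)\le\epsilon$, where $0<\epsilon\le1/(48d)$. Put $L=\log(1/\epsilon)$ and*

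$$\mu=2+\frac{d\log(5\kappa(M))}{L}.$$

*Then for all $n$,*

$$\psi_n(\tilde M)\le D\,\epsilon^{\,(n+1)/(2d)-(k+1)\mu}, \tag{3.3}$$

*and consequently*

$$N(\tilde M,\epsilon)\le2d\Bigl(1+(k+1)\mu+\frac{\log D}{L}\Bigr). \tag{3.4}$$

*Proof.* Scale both operators so that $\|M\|=1$, and let $\eta=\epsilon(5\kappa(M))^{-d}$. Lemma 3.2 gives a polynomial $p\in\mathcal P_d$, necessarily nonconstant, with

$$|p|\le2\epsilon\sqrt{2d+1}\le\tfrac12\sqrt\epsilon\quad\text{on }\Sigma_\eta(M). \tag{3.5}$$

Let $\Omega=\{|p|>\sqrt\epsilon\}\cup\{\infty\}$. This set is connected by the maximum principle, so it is admissible. Its Green function is $g_\Omega(z,\infty)=\log(|p(z)|/\sqrt\epsilon)/\deg p$, whence $g_\Omega(0,\infty)\ge L/(2d)$.

By (3.5), $\overline\Omega$ does not meet $\Sigma_\eta(M)$. On $\partial\Omega$, the quantity $|z|\,\|(M-zI)^{-1}\|$ is therefore at most $2/\eta$ if $|z|\le2$. It is at most $2$ if $|z|>2$. Thus $\xi\le\log(3/\eta)\le\mu L$ on $\partial\Omega$, and (3.1) gives (3.3). Taking for $n$ the integer part of the right-hand side of (3.4) completes the proof. ∎

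*Remark 3.1.* The restriction on $\epsilon$ is mild. Since $\phi_{jd}\le\phi_d^j$, a bound $\phi_d\le1/2$ implies the hypothesis with $O(d\log2d)$ in place of $d$. The case $k=0$ also has content: it bounds the ideal GMRES count by a quadratic function of the worst-case count, independently of the order of $M$. Finally, $AP^{-1}$ is itself a rank-$k$ modification of $A\mathbb P^{-1}$, so the theorem also limits the worst-case gain from tuning.

**3.3. Normal and moderately nonnormal matrices.** The proof above estimates $\xi$ by its maximum. Even for normal $M$ this maximum can be of order $d\log\kappa$, because a lemniscate can have exponentially small components. The next lemma shows that such components carry little harmonic measure.

**LEMMA 3.4.** *Let $p$ have degree $d\ge1$ and $p(0)=1$, and let $a\ge1$. Put $\Omega=\{|p|>e^{-a}\}\cup\{\infty\}$ and $K=\{|p|\le\frac12e^{-a}\}$. Then*

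$$\int_{\partial\Omega}Y\,d\omega\le Ca\log2d,\qquad\text{where }Y(z)=\log^+\frac{|z|}{18d^2\operatorname{dist}(z,K)} .$$

*Proof.* Let $u=\log|p|+a$, so that $u=0$ on $\partial\Omega$ and $u(0)=a$. For $t>a$, let $\Gamma_t$ be the component of $\{u<t\}$ that contains $0$.

*Step 1: A weak-type estimate.* We claim that

$$\omega(\partial\Omega\setminus\Gamma_t)\le a/t,\qquad Y\le t\ \text{ on }\partial\Omega\cap\Gamma_t . \tag{3.6}$$

The harmonic measure of $\partial\Omega\setminus\Gamma_t$, as a function of the base point, vanishes on $\partial\Omega\cap\Gamma_t$ and is at most $1=u/t$ on $\partial\Gamma_t$. By the maximum principle it is at most $u/t$ in $\Omega\cap\Gamma_t$. Evaluation at $0$ gives the first claim.

Now let $z\in\partial\Omega\cap\Gamma_t$ and $\zeta\in K$. The continuum $\overline{\Gamma_t}$ has diameter at least $|z|$, and $|p|\le e^{t-a}$ on it. Repeated use of Proposition 2.2(iii) gives $|p^{(j)}(z)|\le(6d^2/|z|)^je^{t-a}$. With $x=6d^2|\zeta-z|/|z|$, Taylor's formula yields

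$$\tfrac12e^{-a}\le|p(\zeta)-p(z)|\le e^{t-a}(e^x-1).$$

Hence $x\ge\log(1+e^{-t}/2)\ge e^{-t}/3$, which is the second claim. By (3.6) we have $\omega(Y>t)\le a/t$, and so

$$\int\min\{Y,H\}\,d\omega\le a\bigl(1+\log(H/a)\bigr)\qquad(H\ge a). \tag{3.7}$$

*Step 2: Localization at the zeros.* Let $z_1,\dots,z_d$ be the zeros of $p$, ordered by increasing modulus. Define

$$B_i=\{z:|z-z_i|<|z_i|/2\},\qquad Y_i(z)=\log^+\frac{|z_i|}{2|z-z_i|}.$$

Let $z\in\partial\Omega$, and let $z_i$ be a nearest zero. If $|\zeta-z|<|z-z_i|/(2d)$, then $|p(\zeta)/p(z)|>(1-\frac1{2d})^d\ge\frac12$. Thus $\operatorname{dist}(z,K)\ge|z-z_i|/(2d)$, and $Y(z)\le\log^+(|z|/(9|z-z_i|))$. If this is positive, then $|z|<\frac98|z_i|$. Therefore $Y\le\sum_iY_i$, and $Y$ vanishes outside the disks $B_i$.

Let $G=g_\Omega(\cdot,0)$, extended by zero outside $\Omega$. The standard representation of the Green function by harmonic measure reads

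$$\int\log|\zeta-z|\,d\omega(z)=G(\zeta)+\log|\zeta|-G(\infty)\qquad(\zeta\ne0).$$

We average it over $\zeta\in\partial B_i$ and subtract its value at $\zeta=z_i$, where $G$ vanishes. This shows that $\int Y_i\,d\omega$ is the mean of $G$ over $\partial B_i$.

*Step 3: Gaps between the zeros.* Put $T=100d$, and call $j$ a gap if $|z_{j+1}|\ge T^2|z_j|$. For a gap $j$, factoring $p$ gives

$$\Bigl|u(z)-a-\sum_{i\le j}\log|z/z_i|\Bigr|\le\frac19\qquad\text{if }\ 10d|z_j|\le|z|\le\frac{|z_{j+1}|}{10d}. \tag{3.8}$$

In particular $u>a$ on this annulus. With $R=T|z_j|$, the annulus contains $\{R/10\le|z|\le10R\}$. Let $t=a+\sum_{i\le j}\log(R/|z_i|)$. By (3.8) and the maximum principle, $\Gamma_t$ contains the disk $|z|\le R/2$ and lies in the disk $|z|<2R$. Thus it contains exactly $j$ zeros.

The function $\min\{u,t\}$ is bounded and superharmonic in $\Omega$ and vanishes on $\partial\Omega$. It is therefore the Green potential of its Riesz measure, which is $\nu=|d\arg p|/(2\pi)$ on $\{u=t\}$. The argument principle gives $\nu(\partial\Gamma_t)=j$, so

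$$a=\int G\,d\nu\ge j\min_{\partial\Gamma_t}G .$$

Harnack's inequality in $R/10<|z|<10R$ now gives $G\le Ca/j$ on $|z|=R$. Since $G$ is subharmonic outside this circle, including at infinity, the same bound holds there. By Step 2,

$$\int Y_i\,d\omega\le Ca/j\qquad\text{for every gap }j\text{ and every }i>j. \tag{3.9}$$

*Step 4: Summation.* The gaps divide the zeros into blocks, and disks $B_i$ from different blocks are disjoint. For each block, let $S$ be the part of $\partial\Omega$ covered by its disks.

For the first block, $S$ lies in the disk $|z|\le2T^{2d}|z_1|$, on which $u<a+Cd^3$. By (3.6), $Y\le a+Cd^3$ on $S$.

Any other block consists of $z_{j+1},\dots,z_{j'}$, where $j$ is a gap. Let $r=|z_{j+1}|/T$, and now let $t=\min_{|z|=r}u$, which exceeds $a$. Then $\Gamma_t$ lies in $|z|<r$ and misses $S$, so $\omega(S)\le a/t$. By (3.8), $u\le t+1$ on $|z|=r$. The set $S$ lies in the disk $|z|\le2T^{2d+1}r$, on which

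$$u\le t+1+d\log(2T^{2d+1})<t+Cd^3 .$$

Hence $Y\le t+Cd^3$ on $S$.

On the first block and on all blocks with $t<d^3$ we thus have $Y\le Cad^3$. By (3.7), their combined contribution to $\int Y\,d\omega$ is at most $Ca\log2d$. A block with $t\ge d^3$ contributes at most $(a/t)(t+Cd^3)\le Ca$. By (3.9), it also contributes at most $Ca(j'-j)/j$. Finally,

$$\min\{1,(j'-j)/j\}\le\log_2(j'/j),$$

and these logarithms sum to at most $\log_2d$. ∎

**THEOREM 3.5.** *Under the hypotheses of Theorem 3.3, the bounds (3.3) and (3.4) also hold with*

$$\mu=C\log2d+\frac{\log\chi(M)}{L}.$$

*In particular, if $M$ is normal and $\|F\|\le1/\epsilon$, then $N(\tilde M,\epsilon)\le C(k+1)\,d\log2d$.*

*Proof.* Take $p$ and $\Omega$ as in the proof of Theorem 3.3, and apply Lemma 3.4 with $a=L/2$ and with $\deg p\le d$ as the degree. By (3.5), the spectrum of $M$ lies in $K$. On $\partial\Omega$ we therefore have

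$$\xi\le\log\bigl(1+18\chi(M)d^2e^{Y}\bigr)\le\log\chi(M)+2L+Y,$$

because $19d^2\le\epsilon^{-2}$. Hence $\int\xi\,d\omega\le\mu L$, and (3.1) applies. ∎

**3.4. Matrices whose field of values excludes the origin.** Let $K$ be a compact convex set with more than one point that contains the field of values of $M$ but not $0$. Let $\gamma$ be the value at $0$ of the Green function of its exterior, with pole at infinity. Beckermann [2] proved that $\psi_n(M)\le3e^{-\gamma n}$. The field of values of $\tilde M$ may well contain the origin, but this rate essentially survives.

**THEOREM 3.6.** *If $\gamma\le1$, then for $0<\theta\le1/2$ and all $n$,*

$$\psi_n(\tilde M)\le D\,(20/\theta)^{k+1}e^{-(1-\theta)\gamma(n+1)} .$$

*Proof.* Let $\Psi$ map $|w|>1$ conformally onto the exterior of $K$, fixing infinity, and let $\Psi(w_0)=0$. Put $R=|w_0|=e^\gamma$ and $r=e^{\theta\gamma}$. The image $\Omega$ of $\{|w|>r\}\cup\{\infty\}$ is admissible, with $g_\Omega(0,\infty)=(1-\theta)\gamma$.

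Let $|w|=r$ and $z=\Psi(w)$. The open disk of radius $r-1$ about $w$ lies in the domain of $\Psi$, and it misses $w_0$ because $R\ge r^2$. By Koebe's one-quarter theorem, both $|z|$ and $\operatorname{dist}(z,K)$ are at least $(r-1)|\Psi'(w)|/4$. Since $\|(M-zI)^{-1}\|\le1/\operatorname{dist}(z,K)$, we obtain

$$e^{\xi(z)}\le\frac{8r}{r-1}\,|f(w)|,\qquad f(w)=\frac{\Psi(w)}{w\Psi'(w)} .$$

The function $f$ is holomorphic for $|w|>1$ and equals $1$ at infinity. Its only zero is $w_0$, where $f'(w_0)=1/w_0$. Dividing it by the Blaschke factor $r(w-w_0)/(r^2-\bar w_0w)$ shows that the mean of $\log|f|$ over $|w|=r$, taken with harmonic measure at $w_0$, is $\log((R^2-r^2)/(Rr))$. Hence

$$\int\xi\,d\omega\le\log\frac{16\sinh\gamma}{\theta\gamma}\le\log\frac{20}{\theta},$$

and (3.1) applies. ∎

As a consequence, the convergence theory for positive definite Hermitian part [3, 7] extends to matrices with a few indefinite directions.

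**COROLLARY 3.7.** *Let $\tilde M$ be a nonsingular matrix of norm one whose Hermitian part $H$ has at most $k$ eigenvalues below $\alpha\in(0,1]$. Then for $0<\epsilon<1$,*

$$N(\tilde M,\epsilon)\le\frac C\alpha\Bigl(\log\frac1\epsilon+(k+1)\log 2\kappa(\tilde M)\Bigr).$$

*Proof.* Let $M$ be the sum of $\tilde M$ and the positive part of $\alpha I-H$. The added term has rank at most $k$ and norm at most $2$, so $D\le(2\kappa(\tilde M))^k$. The field of values of $M$ lies in $K=\{\operatorname{Re}z\ge\alpha,\ |z|\le\sqrt2\}$. For this set, $e^{-\gamma}=2\sin(\beta/(4-2\beta/\pi))$ with $\cos\beta=\alpha/\sqrt2$; see [3]. Thus $c\alpha\le\gamma\le1$, and Theorem 3.6 applies with $\theta=1/2$. ∎

## 4. Sharpness of the bounds.

All lower bounds in this section hold for GMRES itself, with a suitable right-hand side.

**4.1. A quadratic slowdown.** The first example rests on the familiar sensitivity of the eigenvalues of weighted shifts [25]. Each unit of rank moves about $d/2$ eigenvalues onto a circle around the origin. A normal block then makes these eigenvalues expensive to remove.

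**THEOREM 4.1.** *Let $k\ge1$, $s\ge8$, $0<\epsilon\le1/4$, and let $w>1$ satisfy $w^s\ge16$. There are a matrix $M_0$ and a rank-$k$ modification $\tilde M_0$ on the same space with*

$$\psi_{2s}(M_0)\le\epsilon/3,\qquad\kappa(M_0)=w^2,\qquad\chi(M_0)\le w^s,\qquad\|F\|\le w^{-s/4},$$

*such that $\phi_n(\tilde M_0)\ge1/\sqrt{10}$ for*

$$n=\max\Bigl\{ks-1,\ \Bigl\lfloor\frac{ks^2\log w}{2\log(6/\epsilon)}\Bigr\rfloor\Bigr\}. \tag{4.1}$$

*Proof.* On the basis $e_0,\dots,e_{2s-1}$, with indices modulo $2s$, define

$$Te_i=we_{i+1}\quad(0\le i<s),\qquad Te_i=w^{-1}e_{i+1}\quad(s\le i<2s).$$

Then $T^{2s}=I$ and $\|T\|=\|T^{-1}\|=w$. Moreover, $T$ is similar to the unitary cyclic shift by a diagonal matrix with condition number $w^s$. Put $t=w^{-s/4}\le1/2$, and for $1\le j\le k$ let

$$\zeta_j=te^{2\pi\mathrm ij/k},\qquad\delta_j=(\zeta_j-\zeta_j^{-1})w^{1-s},\qquad T_j=T+\delta_je_0e_{s-1}^* .$$

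We have $T_j^{-1}T-I=-w\delta_je_{2s-1}e_{s-1}^*$, and

$$w|\delta_j|\le2w^{2-3s/4}\le2t^2\le t. \tag{4.2}$$

The matrix $T_j$ permutes the $s$ orthogonal planes $\operatorname{span}\{e_i,e_{i+s}\}$ cyclically. On the plane with $i=0$, the power $T_j^s$ has the matrix

$$\begin{bmatrix}\zeta_j-\zeta_j^{-1}&w^{-s}\\ w^s&0\end{bmatrix},$$

which has the eigenvalue $\zeta_j$. Let $b_j$ be a corresponding unit eigenvector in this plane. Then $b_j^*T_j^lb_j$ equals $\zeta_j^{l/s}$ if $s$ divides $l$, and zero otherwise. Put $\tilde T=\bigoplus_jT_j$ and $b'=k^{-1/2}\bigoplus_jb_j$. For every polynomial $q=\sum q_lz^l$,

$$b'^*q(\tilde T)b'=q(0)+\ell(q),\qquad\ell(q)=\sum_{l\ge1}q_{lks}t^{lk}. \tag{4.3}$$

Let $K=\{z:|1-z^{2s}|\le\epsilon/3\}$, and let $\deg q\le n$. The Bernstein–Walsh inequality for this lemniscate gives $|q|\le(6/\epsilon)^{n/(2s)}\max_K|q|$ on the unit circle. The coefficients of $q$ obey the same bound, so

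$$|\ell(q)|\le2t^k(6/\epsilon)^{n/(2s)}\max_K|q| .$$

If $n$ is the second number in (4.1), the right-hand side is at most $2\max_K|q|$. If $n=ks-1$, then $\ell(q)=0$. In either case, the theorems of Hahn–Banach and Carathéodory give finitely many points $\lambda_i\in K$ and numbers $c_i$ with $\sum|c_i|\le2$ such that $\ell(q)=\sum c_iq(\lambda_i)$ whenever $\deg q\le n$.

Let $\Lambda=\operatorname{diag}(\lambda_i)$, and choose a unit vector $b''$ with $|b_i''|^2\ge|c_i|/2$. Then $|\ell(q)|\le2\|q(\Lambda)b''\|$. Define

$$M_0=T\oplus\dots\oplus T\oplus\Lambda,\qquad\tilde M_0=\tilde T\oplus\Lambda,\qquad b=(b'\oplus b'')/\sqrt2,$$

with $k$ copies of $T$. For $q\in\mathcal P_n$, (4.3) gives

$$1\le\|q(\tilde T)b'\|+2\|q(\Lambda)b''\|\le\sqrt{10}\,\|q(\tilde M_0)b\| .$$

The polynomial $1-z^{2s}$ shows that $\psi_{2s}(M_0)\le\epsilon/3$. The remaining claims follow from (4.2), the properties of $T$, and the inclusion $K\subset\{w^{-1}\le|z|\le w\}$. ∎

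For $d\ge17$, take $s=\lfloor(d-1)/2\rfloor$, so that $N(M_0,\epsilon)\le d$ and $D=1$. The choices $w=\sqrt\kappa$ with $\kappa\ge4$, and $w=\chi^{1/s}$ with $\chi\ge16$, give respectively

$$N(\tilde M_0,\epsilon)\ge ckd\Bigl(1+\frac{d\log5\kappa}{L}\Bigr),\qquad N(\tilde M_0,\epsilon)\ge ckd\Bigl(1+\frac{\log\chi}{L}\Bigr).$$

The first inequality matches Theorem 3.3. The second matches the dependence on $\chi$ in Theorem 3.5.

**4.2. Realization by tuning and by recycling.** The special forms (2.1) and (2.2) give no protection against this slowdown.

**THEOREM 4.2.** *Let $k,s,\epsilon,w,n$ be as in Theorem 4.1. For each of the modifications (2.1) and (2.2) there is an instance with*

$$\psi_{2s+1}(M)\le\epsilon,\qquad\kappa(M)\le64w^2,\qquad\phi_n(\tilde M)\ge1/\sqrt{10}.$$

*For tuning, $\|\mathbb PP^{-1}-I\|\le8w^{-s/4}$. For recycling, $\tan\vartheta_j\le w^{-s/4}$ for all $j$.*

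*Proof.* Let $Z$ and $V$ have $k$ columns, with column $j$ supported in the $j$th copy of $T$. For recycling, these columns are $\delta_je_0$ and $e_{s-1}$, respectively. For tuning, they are $w^{-1}\delta_je_0$ and $e_s$. In both cases $V^*Z=V^*M_0^{-1}Z=0$, and $\|Z\|\le\|M_0^{-1}Z\|\le t$ by (4.2). Define

$$M=\begin{bmatrix}I&0\\-V^*&I\end{bmatrix}\begin{bmatrix}M_0&Z\\0&I\end{bmatrix}\begin{bmatrix}I&0\\V^*&I\end{bmatrix},\qquad W=\begin{bmatrix}0\\I\end{bmatrix}.$$

Then $\|M\|$ and $\|M^{-1}\|$ are at most $8w$. The matrix $M$ is the orthogonal sum of $\Lambda$ and a matrix annihilated by $(1-z)(1-z^{2s})$. This polynomial has modulus at most $\epsilon$ on $K$, so $\psi_{2s+1}(M)\le\epsilon$. The leading blocks of $M$ and $M^{-1}$ are $M_0+ZV^*$ and $M_0^{-1}(I-ZV^*)$, and

$$M^{-1}W=\begin{bmatrix}-M_0^{-1}Z\\ I\end{bmatrix}. \tag{4.4}$$

For recycling, take $U=M^{-1}W$. The operator (2.2) is then $M_0+ZV^*=\tilde M_0$, and (4.4) gives $\tan\vartheta_j\le t$.

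For tuning, let $A$ be any nonsingular matrix that commutes with $WW^*$, and take $P=M^{-1}A$ and $X=W$. Then

$$\tilde M^{-1}=\mathbb PA^{-1}=M^{-1}(I-WW^*)+WW^* .$$

This matrix is block lower triangular, with diagonal blocks $M_0^{-1}(I-ZV^*)$ and $I$. Hence $\tilde M$ is block lower triangular with leading block $(I+ZV^*)M_0=\tilde M_0$, and $\phi_n(\tilde M)\ge\phi_n(\tilde M_0)$. Finally, $\mathbb PP^{-1}-I=(W-M^{-1}W)W^*M$. By (4.2) and (4.4), its norm is at most $8w\max_j|\delta_j|\le8t$. ∎

For example, take $k=1$, $w=2$, $d=2s+1$, and $\epsilon=1/(48d)$. The preconditioned matrix has condition number at most $256$, and GMRES solves every system with it in $d$ steps. After tuning with one vector, or recycling one vector, some residual stays above $0.3$ of its initial norm for $cd^2/\log d$ steps.

**4.3. The logarithmic factor for normal matrices.** It remains to show that the factor $\log 2d$ in Theorem 3.5 is necessary.

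**THEOREM 4.3.** *Let $k\ge1$, $d\ge2$, and $0<\epsilon\le1/(2kd)$. There are a positive diagonal matrix $M$ with $N(M,\epsilon)\le d$ and a rank-$k$ modification $\tilde M$ with $\|F\|\le1$ such that*

$$N(\tilde M,\epsilon)\ge\tfrac14kd\log d .$$

*Proof.* Let $h_j=j(j-1)/2$ and $n_1=1$. For $2\le j\le d$, define

$$\nu_j=\frac1{h_j}\sum_{i<j}(j-i)n_i,\qquad m_j=\lceil\nu_j\rceil,\qquad n_j=m_j+k .$$

The weights $(j-i)/h_j$ sum to one, and

$$\sum_{i<j}(j-i)\log(j/i)\le(j-1)\log(j^j/j!)\le2h_j .$$

If $n_i\ge\frac k2\log i$ for all $i<j$, it follows that $\nu_j\ge\frac k2\log j-k$. By induction, $n_j\ge\frac k2\log j$ for all $j$. Hence $\sum_jn_j\ge\frac k2\log d!\ge\frac14kd\log d$.

Let $R$ be large, with all other parameters fixed. Let $\Lambda$ be the diagonal matrix with the entry $R$ and the clustered entries

$$R^j\Bigl(1+\frac{l\,\epsilon}{2m_j}R^{-h_j}\Bigr),\qquad2\le j\le d,\quad1\le l\le m_j .$$

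Let $M$ be the orthogonal sum of $\Lambda$ and $k$ copies of $E=\operatorname{diag}(R^2,\dots,R^d)$. The polynomial $\prod_{j=1}^d(1-z/R^j)$ has modulus at most $\epsilon/2+o(1)$ on the spectrum of $M$. Thus $N(M,\epsilon)\le d$ for large $R$.

We modify the $i$th copy of $E$ so that its eigenvalues become $(1+c_i)R^j$, where $c_i=i/(kd)$. Let $e$ be the vector of ones, and let $\tilde E^{-1}=(I+ve^T)E^{-1}$. Then

$$\frac{\det(I-z\tilde E^{-1})}{\det(I-zE^{-1})}=1-\sum_{j=2}^d\frac{v_jz}{R^j-z}.$$

By partial fractions, $v$ can be chosen so that this function equals

$$\prod_{j=2}^d\frac{1-z/((1+c_i)R^j)}{1-z/R^j}.$$

Comparing residues shows that $|v_j|\to c_i(1+c_i)^{1-j}<1/d$ as $R\to\infty$. The resulting rank-$k$ modification $\tilde M$ therefore has $\|F\|\le1$ for large $R$.

The spectrum $\Sigma$ of $\tilde M$ has $n_j$ distinct points of order $R^j$ for each $j$. For $q\in\mathcal P_n$ with $n<\sum_jn_j$, Lagrange interpolation gives

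$$1=\sum_{\lambda\in\Sigma}\frac{q(\lambda)}{\pi_\lambda},\qquad\pi_\lambda=\prod_{\lambda'\in\Sigma\setminus\{\lambda\}}(1-\lambda/\lambda').$$

For $\lambda=R$ we have $\pi_\lambda\to1$. For $\lambda=(1+c_i)R^j$, the modulus of $\pi_\lambda$ is of exact order $R^{h_j\nu_j}$. For $\lambda$ in the $j$th cluster it is of exact order $R^{h_j(\nu_j-m_j+1)}$. Both exponents are positive, so $\sum_\lambda|\pi_\lambda|^{-1}\to1$. For large $R$, every such $q$ thus satisfies $\max_\Sigma|q|\ge2/3$.

Now let $n<\frac14kd\log d$, so that $2n+1\le(kd)^2$. Lemma 3.2, applied to $\tilde M/\|\tilde M\|$ with $\eta=0$, gives $\phi_n(\tilde M)\ge2/(3kd)>\epsilon$. ∎

## 5. Conclusions.

We have found the largest slowdown of unrestarted GMRES that a nonsingular modification of rank $k$ and moderate relative size can cause. In the parameter ranges stated, it is given up to absolute constants by (1.1). The new iteration count can be quadratic in the old count $d$ for general matrices, and it can be of order $kd\log d$, but no larger, for normal ones. Tuning and recycling both attain the quadratic bound. This supports the design of the two-phase algorithm in [26]: when its correction equation is solved by plain GMRES with the untuned preconditioner, the count cannot exceed the original worst-case count.

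The results concern the worst right-hand side, and the subspaces in section 4 were constructed for the purpose. We have not shown that the harmonic Ritz subspaces selected by a recycling solver can cause the same slowdown.
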